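\documentclass[leqno,12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\lV}{\underline{V}}
\newcommand{\uV}{\overline{V}}
\newcommand{\lP}{\underline{\mathcal{P}}}
\newcommand{\uP}{\overline{\mathcal{P}}}

\title{A Short Proof of the $\mathbb{L}^\infty/\mathbb{L}^1$ Duality\\
In Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goreac and Rapaport proved a duality theorem between minimizing the peak of an
output under an integral budget and minimizing the budget under a bound on the
peak. We give a short direct proof of all six of its assertions. An
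intersection of half-lines shows that the generalized inverse of either value
function is the right limit of the other. Each inversion formula therefore
holds exactly at the levels where the function it represents is right
continuous. One chain of inequalities then carries optimal controls from one
problem to the other, when the optimal control is unique or when the constraint
level is the least one giving its finite optimal value. An example shows that
the first of these two cases does not reduce to the second.
\end{abstract}

\noindent\textbf{Key words.} Optimal control, peak cost, budget constraint,
state constraint, generalized inverse, duality.

\section{Introduction}

Consider a control system started from a fixed state. Each control $u$ produces
a trajectory $x^u$, a peak $H(u)=\sup_{t\ge0}h(x^u(t))$ and an expense
$G(u)=\int_0^\infty g(x^u(t),u(t))\,dt$. This note concerns the relation between
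the lowest peak that a given budget allows,
\[
\uV(g_0):=\inf_u H(u)\quad\text{subject to}\quad G(u)\le g_0,
\]
and the lowest expense that keeps the peak below a given level,
\[
\lV(h_0):=\inf_u G(u)\quad\text{subject to}\quad H(u)\le h_0 .
\]
Both problems arise in the control of SIR epidemics; see \cite{MR} for the first
and \cite{AFG} for the second.

Goreac and Rapaport \cite[Theorem 4]{GR} proved that $\uV$ and $\lV$ are
generalized inverses of one another when they are lower semi-continuous, and
gave conditions under which an optimal control of one problem solves the other.
In \cite{GR2} they exhibit a case where the duality fails. The proof in
\cite{GR} proceeds in stages. A comparison between the two values is proved
first. The inversion formulas and the transfer of optimal controls are derived
from it by two arguments by contradiction, and the case of a unique optimal
control is then reduced to the preceding transfer result.%
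\footnote{Numbering and comparisons refer to the arXiv version of \cite{GR}
(May 2023). We have not compared our proof with the text of the journal version
or with that of \cite{GR2}.}

We prove the whole theorem from two independent observations. The first is that
a sublevel set of $\lV$ is an intersection of half-lines whose endpoints are
values of $\uV$. The second is that a control which does at least as well as an
optimal one on both criteria turns the chain of inequalities \eqref{chain} into
equalities. No auxiliary result and no argument by contradiction is needed. The
proof also gives slightly more than \cite{GR}: each inversion formula requires
right continuity of only one function at only one point, this condition is
necessary, and uniqueness is transferred together with optimality.

\medskip

Exchanging objective and constraint is an old device, and both observations have
close precedents.
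\begin{enumerate}
\item For convex programs, Estrin and Friedlander \cite[Theorem 5.1]{EF} show
that the leftmost root of the exchanged value function is the Lagrange dual
value, which they identify with a limit of perturbed optimal values. This is a
convex counterpart of our identity \eqref{inv}. Their proof goes through the
biconjugate and an approximation argument, and we need neither. Generalized
inverses of monotone functions are studied systematically in \cite{PV}.
\item Aravkin, Burke and Friedlander \cite[Theorem 2.1]{ABF} show, without
convexity, that the two problems have the same solutions at levels where
minimizers exist and all saturate the constraint. The comparison behind
\eqref{chain} is the classical one by which a unique solution of an
$\varepsilon$-constraint problem is seen to be Pareto optimal
(see \cite[Part II, Section 3.2]{Mi}).
\end{enumerate}
We claim no priority for these ideas. Our contribution is to arrange them into a
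short and complete proof of the theorem of \cite{GR}, which assumes neither
convexity nor, in its assertions on values, the existence of minimizers.

\medskip

Section \ref{SecPrelim} fixes the setting. The theorem and its proof are in
Section \ref{SecMain}. Section \ref{SecEx} contains an example, not used in the
proof, which shows that right continuity cannot be dropped and that the
reduction made in \cite{GR} for unique optimal controls is not always available.

\section{Preliminaries}\label{SecPrelim}

\subsection{Dynamics and Assumptions}

We keep the setting of \cite{GR}. The state evolves according to
\begin{equation}\label{dyn}
\dot x(t)=f(x(t),u(t))\quad\text{for a.e. }t\ge0,\qquad
x(0)=x_0\in\Omega\subset\R^n .
\end{equation}
Controls belong to the set $\UU$ of Borel functions $u:\R_+\to U$, two controls
being identified when they agree almost everywhere.

\begin{ass}\label{ass1}\leavevmode
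\begin{enumerate}
\item $U$ is a compact metric space. The set $\Omega$ has non-empty interior and
is forward invariant for \eqref{dyn}.
\item The maps $f:\Omega\times U\to\R^n$, $g:\Omega\times U\to\R_+$ and
$h:\Omega\to\R$ are continuous, and Lipschitz in $x$ uniformly in $u$. Moreover,
$g$ and $h$ are bounded and uniformly continuous.
\end{enumerate}
\end{ass}

The point $x_0$ is arbitrary but fixed, and we omit it from the notation. With
$x^u$ the solution of \eqref{dyn}, put
\[
G(u):=\int_0^{+\infty}g(x^u(t),u(t))\,dt,\qquad
H(u):=\sup_{t\ge0}h(x^u(t)).
\]
The only consequence of Assumption \ref{ass1} that we use is that
\begin{equation}\label{only}
G,H:\UU\to(-\infty,+\infty]\ \text{ are well defined and bounded from below.}
\end{equation}

\subsection{The Control Problems}

\begin{problem}
For $h_0\in\R$, problem $\lP(h_0)$ is to minimize $G(u)$ over the controls with
$H(u)\le h_0$. Its value is $\lV(h_0)$.
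\end{problem}

\begin{problem}
For $g_0\in\R$, problem $\uP(g_0)$ is to minimize $H(u)$ over the controls with
$G(u)\le g_0$. Its value is $\uV(g_0)$.
\end{problem}

We set $\inf\emptyset=+\infty$. Negative budgets are allowed only for symmetry:
there $\uV=+\infty$, so they affect none of the statements below. A control is
\emph{optimal} if it meets the constraint and attains the value. An infinite
budget, which can occur only in assertion 4 below, means that there is no
constraint.

Let $V$ be either value function, and call $\{V<+\infty\}$ its \emph{domain}.
Raising the level enlarges the feasible set, so $V$ is non-increasing. Its right
limit therefore satisfies
\[
V(c^+)=\sup_{c'>c}V(c')\le V(c),
\]
and right continuity at $c$ means that equality holds.

\section{The Main Result}\label{SecMain}

\subsection{The Duality Result}

Assertions 1--6 below contain those of \cite[Theorem 4]{GR}, with the same
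numbering.

\begin{theorem}\label{ThMain}
Under Assumption \ref{ass1}, for every $x_0\in\Omega$ and all $g_0,h_0\in\R$,
\begin{equation}\label{inv}
\inf\{a:\ \lV(a)\le g_0\}=\uV(g_0^+),\qquad
\inf\{b:\ \uV(b)\le h_0\}=\lV(h_0^+).
\end{equation}
Moreover, the following assertions hold.
\begin{enumerate}
\item When $\uV$ is right continuous at $g_0$, the inequality $\lV(h_0)\le g_0$
implies $\uV(g_0)\le h_0$. When $\lV$ is right continuous at $h_0$, the converse
implication holds.

\item Each of the formulas
\[
\uV(g_0)=\inf\{a:\ \lV(a)\le g_0\},\qquad
\lV(h_0)=\inf\{b:\ \uV(b)\le h_0\}
\]
holds if and only if the function on its left is right continuous at the given
level. In particular, it holds throughout the domain of that function if the
function is lower semi-continuous on its domain.

\item Suppose that $\lV$ is lower semi-continuous and $g_0:=\lV(h_0)<+\infty$.
Then $\underline h_0:=\inf\{a:\lV(a)=g_0\}$ is finite,
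$\lV(\underline h_0)=g_0$, and every optimal control of $\lP(\underline h_0)$ is
optimal for $\uP(g_0)$.

\item If $u^*$ is the only optimal control of $\lP(h_0)$, then it is the only
optimal control of $\uP(g_0)$ for $g_0:=\lV(H(u^*))$.

\item Suppose that $\uV$ is lower semi-continuous and $h_0:=\uV(g_0)<+\infty$.
Then $\underline g_0:=\inf\{b:\uV(b)=h_0\}$ is finite,
$\uV(\underline g_0)=h_0$, and every optimal control of $\uP(\underline g_0)$ is
optimal for $\lP(h_0)$.

\item If $u^*$ is the only optimal control of $\uP(g_0)$, then it is the only
optimal control of $\lP(h_0)$ for $h_0:=\uV(G(u^*))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Property \eqref{only} is symmetric in $G$ and $H$. It is thus enough to prove
the first half of \eqref{inv}, the first halves of 1 and 2, and assertions 3
and 4.

\medskip\noindent\emph{Values.}
By the definition of an infimum, $\lV(a)\le g_0$ means that for each $b>g_0$
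some control has $G(u)\le b$ and $H(u)\le a$. In other words,
\begin{equation}\label{halflines}
\{a:\ \lV(a)\le g_0\}=\bigcap_{b>g_0}\ \bigcup_{u:\,G(u)\le b}[H(u),+\infty).
\end{equation}
The union is a half-line with left endpoint $\uV(b)$, the empty half-line having
endpoint $+\infty$. The left endpoint of the intersection is the supremum of
these endpoints, namely $\uV(g_0^+)$. This is \eqref{inv}.
\begin{enumerate}
\item If $\lV(h_0)\le g_0$, then \eqref{inv} gives $\uV(g_0^+)\le h_0$, and
$\uV(g_0^+)=\uV(g_0)$ by hypothesis.
\item By \eqref{inv}, the formula reads $\uV(g_0)=\uV(g_0^+)$. If $g_0$ lies in
the domain, so do all larger levels, and lower semi-continuity on the domain
supplies the missing inequality $\uV(g_0)\le\uV(g_0^+)$.
\end{enumerate}

\noindent\emph{Controls.}
Let $u^*$ be optimal for some $\lP(a)$, and put $b:=G(u^*)=\lV(a)$. Then $u^*$
is feasible for $\uP(b)$. Call $v$ a \emph{rival} if $G(v)\le b$ and
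$H(v)\le H(u^*)$. To prove $u^*$ optimal for $\uP(b)$, we need only compare it
with its rivals. A rival has $H(v)\le a$ and is feasible for $\lP(H(v))$, so
\begin{equation}\label{chain}
b=\lV(a)\le\lV(H(v))\le G(v)\le b,
\end{equation}
and equality holds throughout.
\begin{enumerate}
\setcounter{enumi}{2}
\item We have $-\infty<\inf H\le\underline h_0\le h_0$. Since $\underline h_0$
is a limit of levels at which $\lV=g_0$, lower semi-continuity gives
$\lV(\underline h_0)\le g_0$, and monotonicity gives the reverse inequality.
Take $a=\underline h_0$, so that $b=g_0$. By \eqref{chain}, every rival has
$\lV(H(v))=g_0$, whence $H(v)\ge\underline h_0\ge H(u^*)$.
\item Take $a=h_0$. By \eqref{chain}, every rival is optimal for $\lP(h_0)$ and
so equals $u^*$. Hence $u^*$ is the only optimal control of $\uP(b)$. Finally,
\eqref{chain} with $v=u^*$ shows that $b=\lV(H(u^*))=g_0$.\qedhere
\end{enumerate}
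\end{proof}

\subsection{Where Semi-Continuity Is Used}

\begin{remark}\leavevmode
\begin{enumerate}
\item The identities \eqref{inv} and assertions 4 and 6 use no regularity of the
value functions. In assertion 3, lower semi-continuity serves only to obtain
$\lV(\underline h_0)=\lV(h_0)$, and the transfer of optimal controls is valid
whenever this equality holds. The same applies to assertion 5.
\item The half-line in \eqref{halflines} is the set written
$Viab_{hg}^{-h}(x_0;b)$ in \cite{GR}, where its endpoint is already identified
as $\uV(b)$. The shortening comes from intersecting these sets over $b>g_0$
before any regularity is assumed.
\end{enumerate}
\end{remark}

\section{Illustration on a Non-Convex System}\label{SecEx}

We use the familiar device of chattering controls. Take $\Omega=\R\times[0,1]$,
$U=\{-1,0,1\}$, $x_0=(0,0)$, and
\[
\dot\xi=u,\qquad \dot y=(1-u^2)(1-y),\qquad
g(\xi,y,u)=\min(|\xi|,1),\qquad h(\xi,y)=y .
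\]
Assumption \ref{ass1} is satisfied, and $H\ge0$.

The equality $G(u)=0$ forces $\xi\equiv0$, so it holds only for the control
$u^*=0$. For this control $y(t)=1-e^{-t}$ and $H(u^*)=1$. Next, given an integer
$N\ge1$, divide each interval $[k,k+1)$, $k=0,1,\dots$, into $2^{k+1}N$ equal
parts, and let $u_N$ take the values $1$ and $-1$ alternately on them, starting
with $1$. Then $y\equiv0$, and $0\le\xi\le2^{-k-1}/N$ on $[k,k+1)$. Thus
$H(u_N)=0$ and $G(u_N)\le1/N$. It follows that
\[
\lV(h_0)=\begin{cases}+\infty,&h_0<0,\\ 0,&h_0\ge0,\end{cases}
\qquad\qquad
\uV(g_0)=\begin{cases}1,&g_0=0,\\ 0,&g_0>0.\end{cases}
\]
We draw two conclusions.
\begin{enumerate}
\item We have $\lV(0)\le0$ but $\uV(0)=1$. So right continuity cannot be removed
from assertion 1, and the right limit cannot be removed from \eqref{inv}.
\item The function $\lV$ is lower semi-continuous, and $u^*$ is the only optimal
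control of $\lP(1)$. Yet for $h_0=1$ we have $\underline h_0=0$, and $u^*$ is
not feasible for $\lP(\underline h_0)$. The proof of assertion 4 in \cite{GR}
passes through the optimality of $u^*$ for $\lP(\underline h_0)$, so it does not
cover this case. The assertion itself is true, by \eqref{chain}: here $u^*$ is
indeed the only optimal control of $\uP(0)$.
\end{enumerate}

\end{document}
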